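\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\eps}{\varepsilon}

\title{Sharp conditions on the resolvent parameters\\ of a generalized viscosity approximation method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how fast the parameters $\lambda_n$ of a resolvent-like family of nonexpansive mappings may vary in the generalized viscosity approximation method. We characterize the bounds on $|1-\lambda_{n+1}/\lambda_n|$ that guarantee asymptotic regularity in $W$-hyperbolic spaces, and those that guarantee strong convergence in complete CAT(0) spaces. The two answers differ. For viscosity weights of order $1/n$, the first threshold lies at $\ln n/n$, even for bounded parameters, while the second condition is convergence to zero in density. We also obtain rates of asymptotic regularity with optimal exponents, and uniform rates of metastability in cases where no uniform rate of asymptotic regularity exists.
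\end{abstract}

\section{Introduction}

Let $C$ be a convex subset of a $W$-hyperbolic space $X$, $f:C\to C$ an $\alpha$-contraction, and $T_n:C\to C$ nonexpansive mappings whose set $F$ of common fixed points is nonempty. Firmino and Leu\c{s}tean \cite{FL} study the generalized Viscosity Approximation Method (genVAM)
\begin{equation}\label{genVAM}
x_0\in C,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n
\end{equation}
for families that are \emph{resolvent-like} with respect to a sequence $(\lambda_n)\subseteq(0,\infty)$:
\begin{equation}\label{Res}
d(T_ny,T_my)\le\left|1-\frac{\lambda_m}{\lambda_n}\right|d(y,T_ny)\qquad\text{for all }m,n\in\N,\ y\in C.
\end{equation}
This condition comes from \cite{LNS}. For constant $f$, the iteration is called the abstract Halpern-type Proximal Point Algorithm (abstract HPPA).

The asymptotic regularity and convergence theorems of \cite{FL} assume that $(\lambda_n)$ has summable (relative) increments or, following \cite{LP}, that it has a positive limit. Summable increments of the mappings or of the parameters are also required for related iterations in \cite{AKTT,Sae,BM,Che}. The classical alternative is to ask for increments of order $o(\alpha_n)$; see, for instance, \cite{Cha}. No restriction on the increments is needed for jointly $(P_2)$ families \cite{Sip} or for suitable strongly nonexpansive sequences \cite{AT}. These results do not cover \eqref{Res}, which also holds for reflected resolvents $2J_{\lambda_nA}-I$ in Hilbert spaces, and hence for certain families of rotations. Sharp thresholds for a different question, the speed at which a resolvent parameter may vanish, appear in \cite{Sul}.

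We ask how much variation of $(\lambda_n)$ the inequality \eqref{Res} can support. Precisely, for which tolerances $(\delta_n)$ does
\begin{equation}\label{adm}
\left|1-\frac{\lambda_{n+1}}{\lambda_n}\right|\le\delta_n\qquad\text{for all }n\in\N
\end{equation}
guarantee asymptotic regularity, or strong convergence? We answer both questions for all $(\delta_n)$ and all nonincreasing $(\alpha_n)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. When $\alpha_n$ is of order $1/n$, the answers are as follows.
\begin{enumerate}
\item Asymptotic regularity is guaranteed in all $W$-hyperbolic spaces if and only if
\begin{equation}\label{P-harm}
\prod_{j=n}^{cn}(1+\delta_j)=o(n)\qquad\text{for every }c\in\N^*.
\end{equation}
\item For parameters bounded away from $0$, strong convergence is guaranteed in all complete CAT(0) spaces if and only if
\begin{equation}\label{S-harm}
\sum_{j=0}^{n}\min\{1,\delta_j\}=o(n).
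\end{equation}
\end{enumerate}

Section \ref{sec-hyp} contains the basic estimate. We treat a change of parameter as a multiplicative error in the residual, and we compare $(x_n)$ with an orbit restarted at a common fixed point. The residual of that orbit starts at size $\alpha_m$, so it can absorb an amplification by a factor of almost $1/\alpha_m$.

In Section \ref{sec-ar} we prove the first criterion, with rates. It admits $\delta_n=o(\ln n/n)$, and we show that $o$ cannot be replaced by any positive constant, even for linear isometries and $(\lambda_n)\subseteq[1,2]$. For $\alpha_n=a/(n+J)$ and $\delta_n=\kappa/(n+J)$, the worst-case residual decays with exponent exactly $\min\{1,(1-\alpha)a/(1+\kappa)\}$.

In Section \ref{sec-meta} we prove the second criterion. The proof goes through a uniform rate of metastability for the abstract HPPA. It cannot use a uniform rate of asymptotic regularity, because in general there is none (Corollary \ref{gap}).

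We write $\N^*=\N\setminus\{0\}$, $[m;n]=\{m,\ldots,n\}$, $t^+=\max\{t,0\}$ and, for $g:\N\to\N$, $\tilde g(n)=n+g(n)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ denote inequalities up to positive constant factors. The imaginary unit is $\ii$.

\section{Preliminaries}

\subsection{$W$-hyperbolic and CAT(0) spaces}

A $W$-hyperbolic space \cite{Koh05} is a metric space with an operation $(1-t)x+ty$, $t\in[0,1]$, such that
\begin{align*}
(W1)\quad& d(z,(1-t)x+ty)\le(1-t)d(z,x)+td(z,y),\\
(W2)\quad& d((1-t)x+ty,(1-s)x+sy)=|t-s|d(x,y),\\
(W3)\quad& (1-t)x+ty=ty+(1-t)x,\\
(W4)\quad& d((1-t)x+tz,(1-t)y+tw)\le(1-t)d(x,y)+td(z,w).
\end{align*}
The point $(1-t)x+ty$ has distance $td(x,y)$ from $x$ and $(1-t)d(x,y)$ from $y$. Normed spaces and CAT(0) spaces are $W$-hyperbolic. The latter also satisfy
\begin{equation}\label{CN}
d^2(z,(1-t)x+ty)\le(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y).
\end{equation}

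Let $B$ be a nonempty closed convex subset of a complete CAT(0) space. The nearest point projection $P_B$ is well defined and nonexpansive \cite[Proposition II.2.4]{BH}. Any points $y_1,\ldots,y_L\in B$ have a barycenter $\bar y\in B$, and the function $\varphi(y)=\frac1L\sum_jd^2(y_j,y)$ satisfies the variance inequality \cite[Propositions 4.3, 4.4]{Stu}
\begin{equation}\label{variance}
\varphi(y)\ge\varphi(\bar y)+d^2(\bar y,y)\qquad\text{for all }y\in B.
\end{equation}

\subsection{Quantitative notions}

A rate of convergence of $a_n\to0$ is a function $\Phi$ with $|a_n|\le\frac1{k+1}$ for all $k\in\N$ and $n\ge\Phi(k)$. Asymptotic regularity, $(T_n)$-asymptotic regularity and $T$-asymptotic regularity of $(x_n)$ mean that $d(x_n,x_{n+1})$, $d(x_n,T_nx_n)$ and $d(x_n,Tx_n)$, respectively, tend to $0$. Rates for these properties are rates of convergence of the corresponding sequences. A rate of metastability of $(x_n)$ is a functional $\Omega$ such that
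\[
\forall k\in\N\ \forall g:\N\to\N\ \exists N\le\Omega(k,g)\ \forall i,j\in[N;\tilde g(N)]\ \left(d(x_i,x_j)\le\tfrac1{k+1}\right).
\]

\section{genVAM in $W$-hyperbolic spaces}\label{sec-hyp}

\subsection{Hypotheses on the parameter sequences}

Throughout the paper, $(\delta_n)\subseteq[0,\infty)$ is arbitrary, and
\[
(\alpha_n)\subseteq(0,1]\text{ is nonincreasing},\qquad\alpha_n\to0,\qquad\sum_{n=0}^\infty\alpha_n=\infty.
\]
We fix a rate of divergence $\sigma$, so that $\sum_{j=0}^{\sigma(n)}\alpha_j\ge n$ for all $n$. Put $\bar\delta_j=\min\{1,\delta_j\}$ and, for $m\le n$,
\[
A_{m,n}=\sum_{j=m}^{n-1}\alpha_j,\quad
\pi_{m,n}=\prod_{j=m}^{n-1}(1-\alpha_j),\quad
P_{m,n}=\alpha_m\prod_{j=m}^{n-1}(1+\delta_j),\quad
S_{m,n}=\alpha_m+\sum_{j=m}^{n-1}\alpha_j\bar\delta_j.
\]
We shall use freely that $\sum_{j=m}^{n-1}\alpha_j\pi_{j+1,n}=1-\pi_{m,n}$, that $\pi_{m,n}\le e^{-A_{m,n}}$, and that $\pi_{m,n}\ge e^{-2A_{m,n}}$ if $\alpha_m\le\frac12$. Our two conditions are
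\begin{align*}
\mathrm{(P)}\quad&\lim_{m\to\infty}\max\{P_{m,n}\mid n\ge m,\ A_{m,n}\le\tau\}=0\quad\text{for every }\tau\in\N^*;\\
\mathrm{(S)}\quad&\lim_{m\to\infty}\max\{S_{m,n}\mid n\ge m,\ A_{m,n}\le\tau\}=0\quad\text{for every }\tau\in\N^*.
\end{align*}
A \emph{modulus} for either condition is a function $\chi:\N^*\times\N^*\to\N$ such that the maximum is at most $1/l$ whenever $m\ge\chi(\tau,l)$.

\begin{lemma}\label{conditions}
\begin{enumerate}
\item If (P) holds or $\delta_n\to0$, then (S) holds.
\item If $\alpha_n\asymp n^{-\xi}$ with $\xi\in(0,1]$, and $\delta_n=o(\alpha_n\ln n)$, then (P) holds.
\item If $\alpha_n\asymp1/n$, then (P) is equivalent to \eqref{P-harm}, and (S) to \eqref{S-harm}.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item We have $S_{m,n}\le P_{m,n}$ and $S_{m,n}\le\alpha_m+A_{m,n}\sup_{j\ge m}\delta_j$.
\item If $A_{m,n}\le\tau$, then $n=O(m)$, so $\sum_{j=m}^{n-1}\delta_j=o(\ln m)$ and $P_{m,n}\le m^{-\xi+o(1)}$, uniformly in $n$.
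\item Use $A_{m,n}\asymp\ln(n/m)$. For (S) this gives the condition that $\sum_{j=m}^{cm}\bar\delta_j=o(m)$ for all $c$, which is equivalent to \eqref{S-harm} by summing over dyadic intervals.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{window}
Let $m_0\in\N$, $\tau\in\N^*$ and $n\ge\sigma(m_0+\tau)+1$. Then $\tau\le A_{m,n}\le\tau+1$ for some $m\in[m_0;n]$.
\end{lemma}
\begin{proof}
Since $A_{0,n}\ge m_0+\tau$ and $\alpha_j\le1$, we have $n>m_0$ and $A_{m_0,n}\ge\tau$. Take the largest $m$ with $A_{m,n}\ge\tau$.
\end{proof}

\subsection{Resolvent-like families}

An \emph{instance} consists of $X$, $C$, $f$, $x_0$, $(T_n)$ and $(\lambda_n)$ as in the Introduction, with $\alpha\in[0,1)$ and \eqref{Res}. It is \emph{admissible} if \eqref{adm} holds. Given an instance, we take $z\in F$ and $K\in\N^*$ with
\[
K\ge\max\left\{d(x_0,z),\frac{d(f(z),z)}{1-\alpha}\right\},
\]
and we put
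\[
B=\{y\in C\mid d(y,z)\le K\},\qquad\beta_n=(1-\alpha)\alpha_n,\qquad G_ny=\alpha_nf(y)+(1-\alpha_n)T_ny.
\]
The set $B$ is convex and invariant under $f$ and $T_n$. Hence it is invariant under $G_n$ and contains $(x_n)$. By (W4), $G_n$ is $(1-\beta_n)$-Lipschitz. For $y\in B$ we have
\begin{align}
d(G_ny,T_ny)&\le2K\alpha_n,\label{GT}\\
d(y,T_my)&\le\max\{2,\lambda_m/\lambda_n\}\,d(y,T_ny),\label{compare}
\end{align}
where \eqref{compare} follows from \eqref{Res} and the triangle inequality. By \eqref{GT}, asymptotic regularity and $(T_n)$-asymptotic regularity of $(x_n)$ are equivalent.

Our counterexamples use Cayley transforms. For a Hermitian operator $H$ on a finite-dimensional complex Hilbert space, let $U(H)=2(I-\ii H)^{-1}-I$. This operator is unitary. For $h\in\R$,
\[
U(h)=e^{2\ii\arctan h},\qquad|1-U(h)|=\frac{2|h|}{\sqrt{1+h^2}}.
\]

\begin{lemma}\label{cayley}
Let $H_n$ be Hermitian operators with $\|(H_n-H_m)y\|\le|1-\lambda_m/\lambda_n|\,\|H_ny\|$ for all $m,n,y$. Then $T_n=U(H_n)$ satisfies \eqref{Res}. This applies to the scalars $H_n=\max\{c\lambda_n,c'\}$, where $c>0$ and $c'\ge0$.
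\end{lemma}
\begin{proof}
If $x=(I-\ii H_n)y$, then $x-T_nx=-2\ii H_ny$ and $T_nx-T_mx=2\ii(I-\ii H_m)^{-1}(H_n-H_m)y$. Now use $\|(I-\ii H_m)^{-1}\|\le1$. In the scalar case, $H_m/H_n$ lies between $1$ and $\lambda_m/\lambda_n$.
\end{proof}

We call an instance \emph{unitary} if $X=C$ is a finite-dimensional complex Hilbert space, the $T_n$ are unitary, $f$ is constantly equal to a unit vector $u$, and $x_0=u$. One can then take $z=0$ and $K=1$. A unitary instance is \emph{planar} if $X=\CC$ and $u=1$.

\begin{lemma}\label{glue}
Fix $(\lambda_n)$ and $c>0$. Suppose that for infinitely many $n$ there is a unitary instance with these parameters such that $\|x_n-T_nx_n\|\ge c$. Then there is an instance with the same parameters, consisting of linear isometries of a Banach space and a constant $f$, that is not asymptotically regular.
\end{lemma}
\begin{proof}
Take the $\ell^\infty$-sum of these countably many instances. The isometry property and \eqref{Res} pass to suprema, and \eqref{genVAM} acts coordinatewise. Thus $\limsup_n\|x_n-T_nx_n\|\ge c$.
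\end{proof}

\subsection{An auxiliary restarted sequence}

Consider an admissible instance and let
\[
R_n=\max\{d(x_n,x_{n+1}),\,d(x_n,T_nx_n)\}.
\]
Fix $m\in\N$ and define, for $n\ge m$,
\[
y_m=z,\qquad y_{n+1}=G_ny_n,\qquad v_n=d(y_n,y_{n+1})+2K\alpha_n.
\]

\begin{proposition}\label{restart}
For all $n\ge m$,
\begin{align}
v_{n+1}&\le(1-\beta_{n+1})(1+\delta_n)v_n+2K\alpha_n\beta_{n+1},\label{v-rec}\\
v_n&\le3KP_{m,n},\label{v-P}\\
R_n&\le2Ke^{-(1-\alpha)A_{m,n}}+v_n.\label{R-v}
\end{align}
\end{proposition}
\begin{proof}
By \eqref{GT}, $d(y_n,T_ny_n)\le v_n$. Hence (W4), (W2), \eqref{Res} and \eqref{adm} give
\begin{align*}
d(G_{n+1}y_n,G_ny_n)&\le(1-\alpha_{n+1})d(T_{n+1}y_n,T_ny_n)+(\alpha_n-\alpha_{n+1})d(f(y_n),T_ny_n)\\
&\le(1-\beta_{n+1})\delta_nv_n+2K(\alpha_n-\alpha_{n+1}).
\end{align*}
Moreover, $d(G_{n+1}y_{n+1},G_{n+1}y_n)\le(1-\beta_{n+1})(v_n-2K\alpha_n)$. Adding these two bounds and $2K\alpha_{n+1}$ yields \eqref{v-rec}.

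We have $v_m=\alpha_md(z,f(z))+2K\alpha_m\le3K\alpha_m$. Since $\alpha_n\le P_{m,n+1}$, \eqref{v-P} follows from \eqref{v-rec} by induction.

Finally, $d(x_n,y_n)\le K\prod_{j=m}^{n-1}(1-\beta_j)$. As $G_n$ and $T_n$ are nonexpansive, $R_n\le2d(x_n,y_n)+v_n$, which proves \eqref{R-v}.
\end{proof}

\section{Sharp asymptotic regularity results}\label{sec-ar}

\begin{theorem}\label{rate-ar}
Assume that (P) holds with modulus $\chi$. For every admissible instance,
\[
\Phi(k)=\sigma\big(\chi(\tau_k+1,6K(k+1))+\tau_k\big)+1,\qquad\text{where }\tau_k=\left\lceil\frac{\ln(4K(k+1))}{1-\alpha}\right\rceil,
\]
is a rate of asymptotic regularity and of $(T_n)$-asymptotic regularity of $(x_n)$. If $\inf_n\lambda_n>0$ and $\Gamma_j\in\N$ satisfies $\Gamma_j\ge\max\{2,\lambda_j/\inf_n\lambda_n\}$, then $k\mapsto\Phi(\Gamma_j(k+1)-1)$ is a rate of $T_j$-asymptotic regularity.
\end{theorem}
\begin{proof}
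Let $n\ge\Phi(k)$. Lemma \ref{window} gives $m\ge\chi(\tau_k+1,6K(k+1))$ with $\tau_k\le A_{m,n}\le\tau_k+1$. By \eqref{v-P} and \eqref{R-v},
\[
R_n\le2Ke^{-(1-\alpha)\tau_k}+3KP_{m,n}\le\frac1{k+1}.
\]
The last assertion follows from \eqref{compare}.
\end{proof}

\begin{theorem}\label{criterion-ar}
The following are equivalent:
\begin{enumerate}
\item[(i)] condition (P) holds;
\item[(ii)] $(x_n)$ is asymptotically regular for every admissible instance;
\item[(iii)] the admissible planar instances have a common rate of asymptotic regularity.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{rate-ar}, (i) implies (ii) and (iii). Suppose that (P) fails, and put $\lambda_n=\prod_{j<n}(1+\delta_j)$. There are $\tau\in\N^*$, $c>0$ and pairs $m\le n$, with $m$ arbitrarily large, such that
\[
A_{m,n}\le\tau,\qquad\alpha_m\lambda_n/\lambda_m\ge c.
\]
For each such pair with $m$ large, we construct a planar instance in which $|x_n-T_nx_n|$ is at least a positive constant depending only on $\tau$ and $c$. This contradicts (iii) by \eqref{GT}, and (ii) by Lemma \ref{glue}.

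The sequence $p_j=\lambda_j/\alpha_j$ is nondecreasing, and $p_n/p_m\ge c/\alpha_m$. Let $M=128e^{2\tau}$. For large $m$ we have $\alpha_m\le e^{-2\tau}/16$ and $p_n\ge M^{8\tau}p_m$. For $r\in[0;8\tau]$, let $m_r\in[m;n]$ be the least index $j\ge m$ with $p_j\ge M^rp_m$. Choose $r<8\tau$ with $A_{m_r,m_{r+1}}\le\frac18$, and put
\[
l=m_{r+1},\qquad h_j=\frac{\lambda_j}{8M^rp_m},\qquad T_j=U(h_j).
\]
By Lemma \ref{cayley}, this defines an admissible planar instance.

For $j<m_r$ we have $h_j\le\alpha_j/8$, so $|x_{j+1}-1|\le(1-\alpha_j)|x_j-1|+\alpha_j/4$. Therefore $|x_{m_r}-1|\le\frac14$. As $|x_{j+1}|\ge|x_j|-2\alpha_j$ for all $j$, we get $|x_l|\ge\frac12$.

After time $l$ we use a telescoping argument, as in the proof of the Kusmin--Landau inequality. The fixed point of $G_j$ is
\[
q_j=\frac{w_j}{1+w_j},\qquad\text{where }w_j=\frac{\alpha_j}{(1-\alpha_j)(1-T_j)}=\frac{\alpha_j}{2(1-\alpha_j)}\left(1+\frac{\ii}{h_j}\right).
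\]
The real and imaginary parts of $w_j$ are positive and nonincreasing. Writing $\nu_j$ for their sum, we obtain $|q_j|\le\nu_j$ and $|q_{j+1}-q_j|\le\nu_j-\nu_{j+1}$. Thus
\[
|x_{j+1}-q_{j+1}|\ge(1-\alpha_j)|x_j-q_j|-(\nu_j-\nu_{j+1}),
\]
and so $|x_n|\ge\pi_{l,n}|x_l|-2\nu_l$. Since $h_l\ge M\alpha_l/8$, we have $\nu_l\le\alpha_m+8/M\le e^{-2\tau}/8$. It follows that $|x_n|\ge e^{-2\tau}/4$. Finally, $h_n\ge c/(8M^{8\tau})$, which gives the required bound on $|x_n-T_nx_n|=|1-U(h_n)|\,|x_n|$.
\end{proof}

\begin{remark}
For a nondecreasing sequence $(\lambda_n)$, take $\delta_n=\lambda_{n+1}/\lambda_n-1$. The counterexample above then uses $(\lambda_n)$ itself, up to scaling. So (P), with $P_{m,n}=\alpha_m\lambda_n/\lambda_m$, also characterizes the individual nondecreasing sequences for which every instance is asymptotically regular.
\end{remark}

\subsection{The logarithmic threshold for bounded parameters}

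The preceding counterexample accelerates a slow rotation by letting $\lambda_n$ grow. A parameter oscillating in $[1,2]$ can have the same effect. Each sweep accelerates the occupied coordinate by a fixed factor. At the turning point, the state is handed to a new coordinate, which is accelerated by the reverse sweep. The handover is the $\pi$-pulse familiar from two-level quantum systems.

\begin{theorem}\label{log}
Let $\alpha_n\asymp n^{-\xi}$, where $\xi\in(0,1]$.
\begin{enumerate}
\item[(i)] Every instance with $|1-\lambda_{n+1}/\lambda_n|=o(\alpha_n\ln n)$ is asymptotically regular.
\item[(ii)] For every $\eta>0$ there is $(\lambda_n)\subseteq[1,2]$, with $|1-\lambda_{n+1}/\lambda_n|\le\eta\alpha_n\ln(n+2)$ for all $n$, whose unitary instances have no common rate of asymptotic regularity. Moreover, some instance with these parameters, consisting of linear isometries of a Banach space, is neither asymptotically regular nor $T_j$-asymptotically regular for any $j$.
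\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{conditions} and Theorem \ref{rate-ar}. For (ii), we take $\lambda_n=(6+s_n)/4$ with $s_n\in[-2,2]$, so that
\begin{equation}\label{lambda-s}
\frac{|s_n-s_{n'}|}8\le\left|1-\frac{\lambda_{n'}}{\lambda_n}\right|\le\frac{|s_n-s_{n'}|}4.
\end{equation}
Let $\eps\in(0,1)$ be a constant, depending only on $(\alpha_n)$, that will be fixed in Step 4.

\smallskip\noindent\textbf{Step 1: the parameters.}
For a large integer $m$, put $E_j=\eps\alpha_m(11/9)^j$ and let $L$ be the largest index with $E_L\le1$. Then $E_L>9/11$ and $L=O(\ln m)$. To \emph{move} to a target means to change $s_n$ towards it by $\eta\alpha_n\ln m$ at step $n$, shortening the last step so that the target is hit.

The \emph{excursion at $m$} starts from $s_m=2$ and moves to $0$, arriving at a time $n_1$. Next, for $j=1,\ldots,L-1$, it moves to $2(-1)^j$, rests there for $\lceil22/E_j\rceil$ steps, and moves back to $0$, arriving at a time $n_{j+1}$. Finally it moves to $2$.

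During each move the sum of the $\alpha_n$ is at most $2/(\eta\ln m)+\alpha_m$. Hence
\begin{equation}\label{duration}
A_{m,n_L}\le2L\left(\frac2{\eta\ln m}+\alpha_m\right)+\alpha_m\sum_{j=1}^{L-1}\frac{23}{E_j}=O(1)
\end{equation}
as $m\to\infty$. Also $A_{m,n_1}\to0$, whereas $A_{m,2m}\gtrsim1$. So $n_1\le2m$ and $\pi_{m,n_1}\ge\frac12$ for large $m$.

We perform excursions at infinitely many times $m$, so sparse that all earlier excursions end before $m/2$. At all other times $s_n=2$. By \eqref{lambda-s}, the increments of $(\lambda_n)$ satisfy the required bound. We now fix one of these times $m$ and construct a unitary instance for it.

\smallskip\noindent\textbf{Step 2: the mappings.}
Let $e_0,\ldots,e_L$ be the standard basis of $\CC^{L+1}$, and let $u=e_0$. Let $\gamma_0=1$, and let $\gamma_1,\ldots,\gamma_{L-1}\in[0,1]$ be numbers to be chosen in Step 3. For $s\in[-2,2]$, put $\hat s=\max\{-1,\min\{s,1\}\}$ and define a real symmetric tridiagonal matrix $H(s)$ by
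\[
H(s)_{j,j}=E_j\left(1+\frac{(-1)^j\hat s}{10}\right),\qquad H(s)_{j,j+1}=\frac{\gamma_jE_j}{10}\big((-1)^js-1\big)^+.
\]
The function $H$ is continuous, and affine on each of $[-2,-1]$, $[-1,1]$, $[1,2]$. On the middle interval, its derivative is diagonal with entries $\pm E_j/10$. On each outer interval, the derivative is supported on disjoint $2\times2$ blocks, with zero diagonal and off-diagonal entries of modulus at most $E_j/10\le E_{j+1}/10$. Therefore
\[
\|(H(s)-H(t))y\|\le\frac{|s-t|}{10}\|H(0)y\|.
\]
In particular, $\frac45\|H(0)y\|\le\|H(s)y\|\le\frac65\|H(0)y\|$, and so $\|(H(s)-H(t))y\|\le\frac{|s-t|}8\|H(s)y\|$. By \eqref{lambda-s} and Lemma \ref{cayley}, the mappings $T_n=U(H(s_n))$ satisfy \eqref{Res}.

\smallskip\noindent\textbf{Step 3: the handover.}
Let $j\in[1;L-1]$. For $n\in[n_j;n_{j+1}]$ we have $(-1)^js_n\ge0$. Thus the span of $e_j,e_{j+1}$ is invariant under $T_n$, and the restriction of $T_n$ involves no coupling constant other than $\gamma_j$. This restriction is diagonal when $|s_n|<1$. The remaining indices form an interval, on which the restriction of $H(s_n)$ is
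\[
\begin{pmatrix}\frac{11}{10}E_j&g_n\\ g_n&\frac{11}{10}E_j\end{pmatrix},\qquad g_n=\frac{\gamma_jE_j}{10}(|s_n|-1),
\]
because $9E_{j+1}=11E_j$. The product of the $T_n$ over this interval has eigenvectors $e_j\pm e_{j+1}$. The quotient of the two eigenvalues is $e^{\ii\Theta}$, where
\[
\Theta=2\sum_n\Big(\arctan\big(\tfrac{11}{10}E_j+g_n\big)-\arctan\big(\tfrac{11}{10}E_j-g_n\big)\Big).
\]
This is a continuous function of $\gamma_j$ that vanishes at $0$. For $\gamma_j=1$, all terms are nonnegative, and each resting step contributes $2(\arctan(\frac65E_j)-\arctan E_j)\ge E_j/7$. Then $\Theta\ge22/7>\pi$. We may therefore choose $\gamma_j$ so that $\Theta=\pi$. With this choice, $T_{n_{j+1}-1}\cdots T_{n_j}e_j$ is a unimodular multiple of $e_{j+1}$.

It follows that the vectors $\zeta_n=T_{n-1}\cdots T_{n_1}e_1$, $n\in[n_1;n_L]$, are orthogonal to $e_0$, and that $\zeta_{n_L}$ is a unimodular multiple of $e_L$. Hence $\langle x_{n+1},\zeta_{n+1}\rangle=(1-\alpha_n)\langle x_n,\zeta_n\rangle$ for $n_1\le n<n_L$, and
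\begin{equation}\label{transport}
|\langle x_{n_L},e_L\rangle|=\pi_{n_1,n_L}|\langle x_{n_1},e_1\rangle|.
\end{equation}

\smallskip\noindent\textbf{Step 4: the initial amplitude.}
In this step all constants depend only on $(\alpha_n)$. Write $H_n=H(s_n)$. The vectors $H_ne_0$, $H_ne_1$, $(T_n-I)e_0$ and $(T_n^*-I)e_1$ have norm $O(\eps\alpha_m)$. We have
\begin{equation}\label{deviation}
x_{n+1}-e_0=(1-\alpha_n)\big(T_n(x_n-e_0)+(T_n-I)e_0\big).
\end{equation}
For $n\le2m$, $\sum_{t<n}\pi_{t,n}\le1/\alpha_n=O(1/\alpha_m)$, and so $\|x_n-e_0\|=O(\eps)$. Take the inner product of \eqref{deviation} with $e_1$ and use $T_n-I=2\ii H_n-2H_n(I-\ii H_n)^{-1}H_n$. For $n\le2m$, this gives
\[
\langle x_{n+1},e_1\rangle=(1-\alpha_n)\big(\langle x_n,e_1\rangle+2\ii(H_n)_{0,1}+O(\eps^2\alpha_m)\big).
\]
Consequently,
\[
\langle x_{n_1},e_1\rangle=2\ii\sum_{t<n_1}\pi_{t,n_1}(H_t)_{0,1}+O(\eps^2).
\]
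Every $(H_t)_{0,1}$ is nonnegative, and it equals $\eps\alpha_m/10$ for $t\in[m';m]$, where $m'=\lceil m/2\rceil$. Since $A_{m',m}\gtrsim1$,
\[
\sum_{t=m'+1}^m\pi_{t,n_1}\ge\frac{\pi_{m,n_1}(1-\pi_{m',m})}{\alpha_{m'}}\gtrsim\frac1{\alpha_m}.
\]
Thus $|\langle x_{n_1},e_1\rangle|\ge c_1\eps-c_2\eps^2$ for all large $m$, with constants $c_1,c_2>0$. Fix $\eps$ so that this is positive.

\smallskip\noindent\textbf{Step 5: conclusion.}
The matrix $T_{n_L}=U(H(0))$ is diagonal, and $|1-U(E_L)|\ge1$. By \eqref{duration}, \eqref{transport} and Step 4, there is $c>0$ such that
\[
\|x_{n_L}-T_{n_L}x_{n_L}\|\ge|\langle x_{n_L},e_L\rangle|\ge c
\]
for all large excursion times $m$. Apply \eqref{GT} and Lemma \ref{glue}. The assertion about $T_j$ follows from \eqref{compare}, which gives $d(x_n,T_nx_n)\le2d(x_n,T_jx_n)$.
\end{proof}

\subsection{Optimal polynomial rates}

The linear rates of \cite[Section 4.1]{FL} concern a sequence $(\lambda_n)$ with increments of order $n^{-2}$. The next result shows that increments of order $1/n$ are compatible with linear rates, provided that the viscosity weights are large enough.

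\begin{theorem}\label{poly}
Let $\alpha\in[0,1)$, $a,\kappa>0$ and $J\ge\max\{1,a\}$, and put
\[
\alpha_n=\frac a{n+J},\qquad\delta_n=\frac\kappa{n+J},\qquad b=(1-\alpha)a.
\]
Let $R_n^*$ be the supremum of $R_n/K$ over the admissible instances in which $f$ is an $\alpha$-contraction. Then, as $n\to\infty$,
\[
R_n^*\asymp n^{-b/(1+\kappa)}\quad\text{if }b<1+\kappa,\qquad\qquad R_n^*\asymp n^{-1}\quad\text{if }b>1+\kappa.
\]
If $b=1+\kappa$, then $n^{-1}\lesssim R_n^*\lesssim n^{-1}\ln n$.
\end{theorem}
\begin{proof}
Constants may depend on $\alpha,a,\kappa,J$. Put $\omega=1+\kappa-b$ and $\bar n=n+J$. We have
\[
\prod_{t=j}^{n-1}(1-\beta_{t+1})(1+\delta_t)\lesssim\left(\frac{n+J}{j+J}\right)^{\omega-1}.
\]
Iterating \eqref{v-rec} from $v_m\le3K\alpha_m$ and using \eqref{R-v}, we get for all $m\le n$ that
\[
R_n^*\lesssim\left(\frac{\bar m}{\bar n}\right)^b+\bar n^{\omega-1}\left(\bar m^{-\omega}+\sum_{j=m}^{n-1}(j+J)^{-1-\omega}\right).
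\]
The upper bounds follow by taking $m=0$ if $\omega\le0$, and $m=\lfloor n^{\kappa/(1+\kappa)}\rfloor$ if $\omega>0$.

For the lower bounds, let $X=C=\CC$, $f(x)=\alpha x+1-\alpha$, $x_0=1$, $z=0$ and $K=1$. The constant family $T_j=0$ gives $R_n\ge x_n\ge\beta_{n-1}$, so $R_n^*\gtrsim1/n$.

Now let $\lambda_j=\prod_{t<j}(1+\delta_t)$, so that $\lambda_j/j^\kappa$ has a positive limit. For large $n$, put $m=\lfloor n^{\kappa/(1+\kappa)}\rfloor$ and
\[
h_j=\frac{\eps\lambda_j}{m\lambda_m},\qquad h_j'=\max\left\{h_j,\frac\eps m\right\},
\]
where $\eps>0$ is small. By Lemma \ref{cayley}, $T_j=U(h_j)$ and $T'_j=U(h'_j)$ define admissible instances. Denote their iterates by $x_j$ and $x'_j$. We have
\[
x_{j+1}-1=(1-\beta_j)(x_j-1)+(1-\alpha_j)(T_j-1)x_j.
\]
For $j\le m$ this gives $|x_j-1|\le2\eps$, and then $(T_j-1)x_j=2\ii h_j+O(\eps^2/m)$. The same holds for the second instance. Therefore
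\[
x'_m-x_m=2\ii\sum_{j<m}(1-\alpha_j)(h'_j-h_j)\prod_{t=j+1}^{m-1}(1-\beta_t)+O(\eps^2).
\]
All summands are nonnegative, and those with $m/4\le j\le m/2$ are $\gtrsim\eps/m$. Fixing $\eps$ small enough, we get $|x'_m-x_m|\gtrsim1$.

For $j\ge m$ the two families agree, so $x'_{j+1}-x_{j+1}=\mu_j(x'_j-x_j)$ with $\mu_j=\alpha\alpha_j+(1-\alpha_j)T_j$. Here
\[
|\mu_j|^2=(1-\beta_j)^2-\alpha\alpha_j(1-\alpha_j)|1-T_j|^2\ge(1-\beta_j)^2-4\alpha_jh_j^2.
\]
For $j\in[m;n]$ we have $h_j\asymp(j/n)^\kappa$, whence $\sum_{j=m}^{n}\alpha_jh_j^2\lesssim1$. Thus $|x'_n-x_n|\gtrsim(m/n)^b\asymp n^{-b/(1+\kappa)}$. Since $|1-T_n|\asymp1$, one of the two instances has $R_n\gtrsim n^{-b/(1+\kappa)}$.
\end{proof}

We do not determine whether the logarithm is needed when $b=1+\kappa$.

\section{Rates of metastability and strong convergence}\label{sec-meta}

In this section we consider admissible instances in which $X$ is a complete CAT(0) space, $C$ is closed and $\inf_n\lambda_n>0$. We call them \emph{CAT(0) instances}. Put $D=2K$, and choose $\Gamma\in\N$ and $\ell:\N\to\N$ with
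\[
\Gamma\ge\max\left\{2,\frac{\lambda_0}{\inf_n\lambda_n}\right\},\qquad\ell(n)\ge\sum_{j=0}^n\max\left\{2,\frac{\lambda_j}{\lambda_0}\right\}.
\]

We first treat the abstract HPPA, so $f$ has a constant value $u\in B$. For $L\in\N^*$ let
\[
F_L=\left\{y\in B\ \middle|\ d(y,T_0y)\le\frac{2\Gamma D}{\sqrt L}\right\},\qquad\rho_L=\inf_{y\in F_L}d^2(u,y).
\]
As $z\in F_L$, we have $\rho_L\in[0,K^2]$.

In place of asymptotic regularity, we use that barycenters of blocks of iterates are approximate fixed points. Such averaging goes back to Baillon \cite{Bai}. For Halpern's iteration it is related to the Banach limit arguments of \cite{ST,Sae} and to their finitary form in \cite{KL}.

\begin{lemma}\label{block}
Let $L\in\N^*$ and $r_j=\rho_L-d^2(u,x_{j+1})$. For every interval $I=[t;t+L-1]$,
\[
\sum_{j\in I}r_j\le L^2D^2e_I,\qquad\text{where }e_I=\sum_{j\in I}(\alpha_j+\bar\delta_j).
\]
\end{lemma}
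\begin{proof}
Since $|r_j|\le D^2$, we may assume that $e_I\le1/L$. For $y\in B$ and all $i$ we have $d(T_{i+1}y,T_iy)\le D\bar\delta_i$. Together with \eqref{GT}, this gives $d(x_{j+1},T_tx_j)\le De_I$ for $j\in I$.

Let $\varphi(y)=\frac1L\sum_{j\in I}d^2(x_{j+1},y)$, and let $\bar y\in B$ be the corresponding barycenter. As $T_t$ is nonexpansive and $B$ has diameter at most $D$,
\[
d^2(x_{j+1},T_t\bar y)\le d^2(x_j,\bar y)+2D^2e_I\qquad(j\in I).
\]
Averaging over $I$ and applying \eqref{variance}, we get
\[
d^2(\bar y,T_t\bar y)\le\varphi(T_t\bar y)-\varphi(\bar y)\le\frac{D^2}L+2D^2e_I\le\frac{3D^2}L.
\]
By \eqref{compare}, $\bar y\in F_L$. A second application of \eqref{variance} gives $\varphi(u)\ge d^2(u,\bar y)\ge\rho_L$, that is, $\sum_{j\in I}r_j\le0$.
\end{proof}

\begin{proposition}\label{distance}
For all $m\le n$, $L\in\N^*$ and $p\in B$,
\begin{equation}\label{main-cat}
d^2(x_n,p)\le D^2e^{-A_{m,n}}+4L^2D^2S_{m,n}+\big(d^2(u,p)-\rho_L\big)^++2D\sum_{j<n}d(p,T_jp).
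\end{equation}
\end{proposition}
\begin{proof}
We have $d(u,x_{j+1})=(1-\alpha_j)d(u,T_jx_j)$ and $d^2(T_jx_j,p)\le d^2(x_j,p)+2Dd(p,T_jp)$. Hence \eqref{CN} gives
\begin{equation}\label{one-step}
d^2(x_{j+1},p)\le(1-\alpha_j)d^2(x_j,p)+\alpha_j\big(d^2(u,p)-d^2(u,x_{j+1})\big)+2Dd(p,T_jp).
\end{equation}
Iterate this from $m$ to $n$. The weights $w_j=\alpha_j\pi_{j+1,n}$, $m\le j<n$, have sum at most $1$, so it suffices to show that $\sum_jw_jr_j\le4L^2D^2S_{m,n}$.

The sequence $(w_j)$ is the product of a monotone sequence in $[0,\alpha_m]$ and a monotone sequence in $[0,1]$. Its total variation is therefore at most $2\alpha_m$. Split $[m;n-1]$ into intervals of length $L$ and a remainder of fewer than $L$ indices. The remainder contributes at most $LD^2\alpha_m$. On a full interval $I$, we compare $w_j$ with $\min_Iw$ and apply Lemma \ref{block} to obtain
\[
\sum_{j\in I}w_jr_j\le L^2D^2\sum_{j\in I}w_j(\alpha_j+\bar\delta_j)+LD^2\Big(\max_Iw-\min_Iw\Big).
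\]
Summation gives $\sum_jw_jr_j\le L^2D^2S_{m,n}+3LD^2\alpha_m\le4L^2D^2S_{m,n}$.
\end{proof}

We choose the point $p$ by Kohlenbach's finitary projection argument \cite{Koh11}.

\begin{theorem}\label{meta}
Assume that (S) holds with modulus $\chi$. For $k\in\N$ and $g:\N\to\N$, define
\begin{gather*}
M=64K^2(k+1)^2,\qquad\tau=\lceil\ln M\rceil,\qquad N(L)=\sigma\big(\chi(\tau+1,4L^2M)+\tau\big)+1,\\
L_0=1,\qquad L_{i+1}=\big(4\Gamma M\,\ell(\tilde g(N(L_i)))\big)^2.
\end{gather*}
Then $\Omega(k,g)=\max_{i<M}N(L_i)$ is a rate of metastability of $(x_n)$ for every CAT(0) instance with constant $f$.
\end{theorem}
\begin{proof}
As all $\rho_L$ lie in $[0,K^2]$, there is $i<M$ with $\rho_{L_{i+1}}-\rho_{L_i}\le K^2/M<D^2/M$. Choose $p\in F_{L_{i+1}}$ with $d^2(u,p)\le\rho_{L_i}+D^2/M$.

Let $N=N(L_i)$ and $n\in[N;\tilde g(N)]$. By Lemma \ref{window}, there is $m\ge\chi(\tau+1,4L_i^2M)$ with $\tau\le A_{m,n}\le\tau+1$. With $L=L_i$, each of the first three terms in \eqref{main-cat} is at most $D^2/M$. By \eqref{compare}, the last term is at most
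\[
2D\,\ell(\tilde g(N))\,\frac{2\Gamma D}{\sqrt{L_{i+1}}}=\frac{D^2}M.
\]
Thus $d(x_n,p)\le2D/\sqrt M=\frac1{2(k+1)}$ for all $n\in[N;\tilde g(N)]$.
\end{proof}

\begin{corollary}\label{gap}
Let $\alpha_n=1/(n+2)$. There is $(\lambda_n)\subseteq[1,2]$ for which the abstract HPPA, with $K=1$, has a single rate of metastability valid in all complete CAT(0) spaces, but no single rate of asymptotic regularity valid in all Euclidean spaces.
\end{corollary}
\begin{proof}
Take $(\lambda_n)$ from Theorem \ref{log}(ii) with $\eta=1$. Since $\delta_n=\alpha_n\ln(n+2)\to0$, condition (S) holds, and Theorem \ref{meta} applies.
\end{proof}

We now return to arbitrary contractions $f$. The set $F$ is closed and convex, so $P_F\circ f$ is a contraction of $C$.

\begin{theorem}\label{criterion-conv}
The following are equivalent:
\begin{enumerate}
\item[(i)] condition (S) holds;
\item[(ii)] for every CAT(0) instance, $(x_n)$ converges strongly to the fixed point of $P_F\circ f$;
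\item[(iii)] every admissible planar instance with $(\lambda_n)\subseteq[1,2]$ is asymptotically regular.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Suppose first that $f$ has the constant value $u$. By Theorem \ref{meta}, $(x_n)$ is Cauchy, so it has a limit $x\in C$. By \eqref{GT} and \eqref{compare}, $x\in F$. Let $p\in F$, and enlarge $K$ so that $p\in B$. If $d(u,p)<d(u,x)$, then \eqref{one-step} gives $d^2(x_{j+1},p)\le d^2(x_j,p)-c\alpha_j$ for some $c>0$ and all large $j$. This contradicts $\sum\alpha_j=\infty$. Hence $x=P_Fu$.

For general $f$ we use Suzuki's reduction \cite{Suz}. Let $p=P_Ff(p)$, and let $(x^*_n)$ be the abstract HPPA with $u=f(p)$ and $x^*_0=x_0$. Then $x_n^*\to p$ and, by (W4),
\[
d(x_{n+1},x^*_{n+1})\le(1-\beta_n)d(x_n,x^*_n)+\beta_n\frac\alpha{1-\alpha}d(x^*_n,p).
\]
Since $\sum\beta_n=\infty$, it follows that $d(x_n,x^*_n)\to0$.

(ii)$\Rightarrow$(iii) is immediate.

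(iii)$\Rightarrow$(i). Suppose that (S) fails. There are $\tau\in\N^*$, $\eta>0$ and infinitely many disjoint intervals $[m;n]$ with
\[
A_{m,n}\le\tau,\qquad\sum_{j=m}^{n-1}\alpha_j\bar\delta_j\ge(\tau+4)\eta,\qquad2\alpha_m\le\min\{1,\eta\}.
\]
For each of them, the set $Z=\{j\in[m;n-1]\mid\delta_j\ge\eta\}$ satisfies $\sum_{j\in Z}\alpha_j\ge4\eta$. Group its elements, in increasing order, into disjoint triples $i<j<l$, leaving out at most two at the end. Give such a triple the weight $\alpha_l$. By monotonicity, the total weight is at least $(4\eta-2\alpha_m)/3\ge\eta$. Let $L=\lceil2\tau/\eta\rceil$, and call a triple \emph{short} if $l-i\le L$. Every other triple has weight at most $A_{i,l}/L$. So the short triples have total weight at least $\eta/2$.

Put $\theta=1/(4L)$. We use rotations $T_t=e^{\ii\theta_t}$ with $|\theta_t-\theta|\le\eps$, and set
\[
\lambda_t=\frac32\cdot\frac{\tan(\theta_t/2)}{\tan(\theta/2)}.
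\]
Then \eqref{Res} holds by Lemma \ref{cayley}. Fix $\eps\in(0,\theta)$ so small that all possible values of $\lambda_t$ lie in $[1,2]$ and any two of them have quotient within $\eta$ of $1$. By default $\theta_t=\theta$. To \emph{activate} a short triple $i<j<l$ means to put
\[
\theta_t=\theta+\frac\eps{j-i}\quad(i<t\le j),\qquad\theta_t=\theta-\frac\eps{l-j}\quad(j<t\le l).
\]
Whichever triples are activated, $\lambda_{t+1}\ne\lambda_t$ only if $\delta_t\ge\eta$. So the instance is admissible.

Write $\theta_0+\cdots+\theta_t=(t+1)\theta+\psi_t$. Then $\psi_t=0$ unless $i<t<l$ for an activated triple. In that case $0<\psi_t\le\eps$ and $\psi_j=\eps$. At the right endpoint $n$ of one of our intervals,
\[
x_n=\pi_{0,n}e^{\ii n\theta}+\sum_{t<n}\alpha_t\pi_{t+1,n}e^{\ii(n-1-t)\theta}e^{-\ii\psi_t}.
\]
Thus activating a triple in $[m;n]$ adds to $x_n$ the number
\[
-2\ii\sum_{i<t<l}\alpha_t\pi_{t+1,n}\sin(\psi_t/2)\,e^{\ii((n-1-t)\theta-\psi_t/2)},
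\]
independently of the other choices. The arguments of the summands differ by at most $L\theta+\eps/2<\pi/2$. So the modulus of this number is at least that of its term $t=j$, which is at least $2e^{-2\tau}\sin(\eps/2)\alpha_l$.

Over all short triples in $[m;n]$, these moduli add up to at least $8c$, where $c=\eta e^{-2\tau}\sin(\eps/2)/8$. Considering the signs of real and imaginary parts, we find a set of short triples whose activation changes $x_n$ by at least $2c$ in modulus. Activating either this set or the empty set gives $|x_n|\ge c$. We make this choice successively for all the intervals; later choices do not affect $x_n$. Then $|x_n-T_nx_n|\ge c|1-e^{\ii(\theta-\eps)}|$ infinitely often, and (iii) fails.
\end{proof}

\begin{remark}
In the proof of (i)$\Rightarrow$(ii), monotonicity of $(\alpha_n)$ serves only to bound $\alpha_j$ and the variation of $(w_j)$ in Proposition \ref{distance}. It can be dropped if the term $\alpha_m$ in $S_{m,n}$ is replaced by $\alpha_m+\sum_{j=m}^{n-1}|\alpha_{j+1}-\alpha_j|$. The modified condition holds whenever $\alpha_{n+1}/\alpha_n\to1$ and $\delta_n\to0$. In particular, the hypotheses $|\alpha_{n+1}-\alpha_n|=o(\alpha_n^2)$ and $\lambda_n\to\lambda>0$ of the strong convergence theorem in \cite{FL} can be weakened to $\alpha_{n+1}/\alpha_n\to1$, $\lambda_{n+1}/\lambda_n\to1$ and $\inf_n\lambda_n>0$.
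\end{remark}

\subsection{Examples}

Let $\alpha_n=a/(n+J)$ with $J\ge\max\{1,a\}$. None of the following sequences converges, so none is covered by the theorems of \cite{FL}.
\begin{enumerate}
\item For $\lambda_n=2+\sin(\kappa\ln(n+J))$ we can take $\delta_n=\kappa/(n+J)$. If $(1-\alpha)a>1+\kappa$, Theorem \ref{poly} gives linear rates of asymptotic regularity in every $W$-hyperbolic space.
\item For $\lambda_n=2+\sin(\ln^q(n+2))$ with $1<q<2$, we can take $\delta_n=O(n^{-1}\ln^{q-1}n)$. The increments are not $O(\alpha_n)$, but (P) holds and Theorem \ref{rate-ar} gives uniform rates.
\item Let $(\lambda_n)$ be any nonconvergent sequence, bounded away from $0$, that changes its value only on a set of density zero. The jumps may be arbitrarily large. Then \eqref{S-harm} holds with $\delta_n=|1-\lambda_{n+1}/\lambda_n|$, so genVAM converges strongly in every complete CAT(0) space.
\end{enumerate}

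\end{document}
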